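\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\supp}{supp}

\title{The Optimal Domain of Validity for Lyapunov--Schmidt Reduction\\ of Hopfield Networks with Variable Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Validity bounds for Lyapunov--Schmidt reduction certify that a chosen reduction works near a bifurcation point. They do not say how far the best reduction of a given dimension can reach. We study this question for Hopfield networks with odd sigmoidal activations, arbitrary biases, and weights that vary independently in intervals containing zero. When the intervals are symmetric, we answer it exactly on every directed graph: $q$ continuous variables distinguish all coexisting equilibria if and only if deleting some $q$ nodes brings the spectral radius of the weight bounds down to at most the leak rate. Strictly below this limit, a classical Lyapunov--Schmidt reduction is valid for all states. Above it, every continuous choice of $q$ variables, even a nonlinear and weight-dependent one, confuses two stable equilibria, and we compute the least possible reconstruction error. In particular, the least dimension that works at all gains is the feedback vertex number. For weights of prescribed sign on undirected graphs we prove two-sided bounds. For excitatory weights on $k$-regular graphs whose nontrivial eigenvalues are $o(k)$, they give a sharp transition at twice the critical gain: one variable suffices below it, and a number proportional to the size of the network is needed above it.
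\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\itemsep0pt
\item A topological upper bound on the domain of validity applies to every continuous reduction.
\item For weights of either sign, the optimal domain and error are found exactly in every dimension.
\item For such weights, the least dimension valid at all gains is the feedback vertex number.
\item On excitatory regular graphs with nontrivial spectrum $o(k)$, the least dimension jumps from one to order $n$ at twice the critical gain.
\item A family with only one-dimensional kernels can need linearly many reduced variables.
\end{itemize}

\section{Introduction}

Networked dynamical systems acquire new equilibria as their coupling grows. Such bifurcations underlie models of associative memory \cite{hopfield} and collective decision-making \cite{bfl,fontan}. In a large network they are commonly analysed by Lyapunov--Schmidt reduction \cite{gs}, which solves most of the equilibrium equations implicitly and leaves a few equations in a few unknowns. The construction is local, so its usefulness depends on how much of the bifurcation diagram it captures.

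Gupta, Banavar and Bizyaeva made this quantitative. They derived domains of validity from first-order information \cite{g24,g25} and from second-order information \cite{g26}, and evaluated them for Hopfield networks on regular graphs. Their bounds are sufficient conditions for one prescribed reduction. They leave open how far \emph{any} reduction can reach, and how much can be gained by keeping more variables or by using nonlinear coordinates.

Global results in neighbouring areas do not settle this. Amann's saddle point reduction \cite{amann} shows that sufficiently many eigenmodes suffice. Fiedler, Mochizuki, Kurosawa and Saito \cite{fmks} show that a set of nodes determines the long-time dynamics of a dissipative network, for all admissible nonlinearities, exactly when it meets every directed cycle. Their necessity statement concerns sets of nodes, and does not exclude a smaller number of other observables. Indeed, for a single dissipative system with finitely many equilibria, Kalantarov, Kostianko and Zelik \cite{kkz} show that one generic functional is determining; see also \cite{joly} for generic networks. A bifurcation diagram, however, describes a family of systems, and the reduced variables must be chosen continuously across that family.

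This article determines what that requirement costs. We consider $\dot x=-dx+AS(x)+b$ with odd sigmoidal $S$, and regard the weights $A$ and biases $b$ as parameters. Suppose first that the weights range over $|a_{ij}|\le u\,w_{ij}$, where $W=(w_{ij})$ is any nonnegative matrix. We prove that the largest gain $u$ for which $q$ continuous variables distinguish all coexisting equilibria is
\begin{equation}\label{eq:main}
u_q=\frac{d}{\min_{|F|=q}\rho(W[F^c])},
\end{equation}
where $\rho(W[F^c])$ is the spectral radius left after deleting the nodes in $F$. For $u<u_q$, a classical Lyapunov--Schmidt reduction onto an optimal $F$ is globally valid. Thus nonlinear and weight-dependent coordinates give no advantage at all. We also find the exact reconstruction error beyond $u_q$.

We then restrict the signs of the weights. On undirected graphs without loops, knowing the signs is worth at most a factor $2+\varepsilon$ in gain, up to a constant factor in dimension that depends only on $\varepsilon$. For excitatory weights on undirected graphs, the usual reduction onto leading eigenvectors is optimal within a factor of two, measured by the relative distance past the first bifurcation. On regular graphs with small nontrivial spectrum we find the least dimension asymptotically, and on complete graphs we find it exactly.

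Our impossibility results use the Borsuk--Ulam theorem. Its application to continuous encodings is classical in approximation theory \cite{dhm}, and the way we combine it with polynomial sign patterns follows B\'ar\'any's proof \cite{barany} of the Lov\'asz--Kneser theorem \cite{lovasz}. The additional step here is to turn sign patterns into a continuous family of stable equilibria, in which opposite patterns belong to the same network.

Section~\ref{sec:background} fixes the model and the notion of reduction. Section~\ref{sec:obstruction} proves the general upper bound. Section~\ref{sec:free} establishes \eqref{eq:main} and its consequences. Section~\ref{sec:signs} treats prescribed signs and regular graphs, and Section~\ref{sec:comparison} compares the results with the local bounds. Supporting derivations are in Appendices~\ref{app:xi} and~\ref{app:relay}.

\section{Background}\label{sec:background}

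\subsection{Notation and Definitions}

Inequalities, absolute values, maxima and signs of vectors and matrices are entrywise, with $\sgn 0=0$. We write $s_\pm=\max\{\pm s,0\}$, $\one$ for the all-one vector, and $\sat$ for entrywise clipping to $[-1,1]$. A norm on $\R^n$ is \emph{monotone} if $|v|\le|v'|$ implies $\|v\|\le\|v'\|$. Every $\ell^p$ norm is monotone.

For $B\in\R^{n\times n}$ and $U\subseteq\{1,\dots,n\}$, the matrix $B[U]$ is obtained by setting all rows and columns outside $U$ to zero. We use the following facts about the spectral radius $\rho(B)$ of a nonnegative matrix \cite[Chapter~8]{hj}. It is continuous and nondecreasing in the entries, and is an eigenvalue with a nonnegative eigenvector. If $Bv\ge cv$ for a nonzero $v\ge0$, then $\rho(B)\ge c$. Finally, $\rho(B)<1$ if and only if $Bv<v$ for some $v>0$.

The graph of a nonnegative matrix $W$ has an arc $j\to i$ whenever $w_{ij}>0$. Its \emph{feedback vertex number} $\tau$ is the least size of a node set meeting every directed cycle, loops included. For $0\le q\le n$, put
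\[
\rho_q:=\min_{|F|=q}\rho\bigl(W[F^c]\bigr).
\]
A nonnegative matrix has spectral radius zero exactly when its graph is acyclic, so $\rho_q=0$ if and only if $q\ge\tau$. If $W$ is symmetric, its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$.

\subsection{Hopfield Networks with Variable Weights}

Fix $d>0$ and consider
\begin{equation}\label{eq:model}
\dot x=\Phi(x,p)=-dx+AS(x)+b,\qquad x\in\R^n,\quad p=(A,b),
\end{equation}
where $[S(x)]_i=S_i(x_i)$. The following assumption is in force throughout. It holds for $\tanh$.

\begin{assumption}
Each $S_i$ is smooth, odd and bounded, with $S_i'>0$, $S_i'(0)=1$, and $S_i''<0$ on $(0,\infty)$.
\end{assumption}

Since $S_i'$ is even and decreases on $[0,\infty)$, its integral over an interval of given length is largest when the interval is centred at zero. Hence
\begin{equation}\label{eq:modulus}
|S_i(s)-S_i(s')|\le 2S_i\bigl(|s-s'|/2\bigr).
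\end{equation}

Let $P,N\ge0$ be matrices bounding the excitatory and inhibitory strength of each connection. The parameter domain at gain $u>0$ is
\[
\Lambda(u):=\{(A,b): -uN\le A\le uP,\ b\in\R^n\},
\]
and we put $W:=\max\{P,N\}$. We speak of \emph{free signs} when $P=N=W$, and of \emph{excitatory weights} when $P=W$ and $N=0$. A prescribed sign pattern corresponds to $P_{ij}N_{ij}=0$ for all $i,j$.

\subsection{Lyapunov--Schmidt Reduction}

Let $[V\ \bar V]$ be an orthogonal matrix with $V\in\R^{n\times q}$, and write $x=V\alpha+\bar V\beta$. We call the associated Lyapunov--Schmidt reduction \emph{globally valid} on a parameter set $\Lambda$ if, for every $(\alpha,p)\in\R^q\times\Lambda$, the auxiliary equation
\begin{equation}\label{eq:aux}
\bar V^\top\Phi(V\alpha+\bar V\beta,p)=0
\end{equation}
has exactly one solution $\beta=\varphi(\alpha,p)$, and its Jacobian in $\beta$ is invertible there. The map $\varphi$ is then smooth, and the zeros of
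\[
\psi(\alpha,p):=V^\top\Phi\bigl(V\alpha+\bar V\varphi(\alpha,p),p\bigr)
\]
correspond bijectively to the equilibria. The reduction used for regular graphs in \cite{g25,g26} has $q=1$ and $V=\one/\sqrt n$.

For impossibility results we ask for much less. Let $\Eq(\Lambda):=\{(x,p):p\in\Lambda,\ \Phi(x,p)=0\}$.

\begin{definition}\label{def:reduction}
A \emph{$q$-dimensional reduction} on $\Lambda$ is a continuous map $\pi:\Eq(\Lambda)\to\R^q$ such that $\pi(x,p)\ne\pi(x',p)$ whenever $x\ne x'$ are equilibria for the same $p$. The \emph{optimal gain} in dimension $q$ is
\[
u_q:=\sup\{u>0:\text{a $q$-dimensional reduction exists on }\Lambda(u)\},
\]
and we write $\theta_q:=d/u_q$, with $d/\infty=0$.
\end{definition}

For small $u$ the equilibrium is unique by contraction, so $u_q>0$. The sets $\Lambda(u)$ are nested, so a reduction exists when $u\theta_q<d$ and does not exist when $u\theta_q>d$.

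A globally valid Lyapunov--Schmidt reduction gives $\pi=V^\top x$. Definition~\ref{def:reduction} also covers oblique projections, nonlinear coordinates, and coordinates that depend continuously on $p$. It is a parametrised version of the embedding dimension of the equilibrium set used in \cite{kkz}.

\subsection{Antipodal Points and Maximal Equilibria}

\begin{theorem}[Borsuk--Ulam; see \cite{matousek}]\label{thm:BU}
Every continuous map from the unit sphere of a $(q+1)$-dimensional Euclidean space to $\R^q$ takes equal values at some pair of antipodal points.
\end{theorem}

For $B\ge0$, call $v\ge0$ a \emph{subsolution for $B$} if $v\le BS(v)$. The next lemma belongs to the classical theory of concave monotone systems \cite{smith}. We need it for reducible matrices, and give a proof in Appendix~\ref{app:xi}.

\begin{lemma}\label{lem:xi}
Let $B\ge0$.
\begin{enumerate}\itemsep0pt
\item[(i)] There is a greatest subsolution $\xi(B)$. It satisfies $\xi=BS(\xi)$ and is nondecreasing in $B$.
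\item[(ii)] $\xi(B)\ne0$ if and only if $\rho(B)>1$.
\item[(iii)] The map $B\mapsto\xi(B)$ is continuous.
\item[(iv)] If a continuous function $v(t)\ge0$ satisfies
$v(t)\le e^{-t}v(0)+\int_0^te^{s-t}BS(v(s))\,ds$ for all $t\ge0$, then $\limsup_{t\to\infty}v(t)\le\xi(B)$.
\item[(v)] $\xi(B)$ is an asymptotically stable equilibrium of $\dot x=-x+BS(x)$ on $\R^n$.
\end{enumerate}
\end{lemma}

\section{Upper Bounds on the Domain of Validity for Arbitrary Reductions}\label{sec:obstruction}

For a pattern $y\in[-1,1]^n$, define the nonnegative matrix
\begin{equation}\label{eq:B}
B(y)_{ij}:=P_{ij}(y_iy_j)_++N_{ij}(y_iy_j)_-.
\end{equation}
It records the connections that can reinforce $y$: excitation between nodes of equal sign and inhibition between nodes of opposite sign. We first show that the difference of two equilibria must be sustained by these connections.

\begin{lemma}\label{lem:difference}
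Let $x,x'$ be equilibria for the same $p\in\Lambda(u)$, and let $\sigma=\sgn(x-x')$. Then $v=|x-x'|/2$ is a subsolution for $\frac ud B(\sigma)$.
\end{lemma}
\begin{proof}
By \eqref{eq:modulus}, $S_j(x_j)-S_j(x_j')=\sigma_j\delta_j$ with $0\le\delta_j\le2S_j(v_j)$. Subtract the two equilibrium equations and multiply row $i$ by $\sigma_i$. Since $\sigma_i\sigma_ja_{ij}\le uB(\sigma)_{ij}$, we obtain
\[
2d\,v_i=\sum_j\sigma_i\sigma_ja_{ij}\delta_j\le2u\sum_jB(\sigma)_{ij}S_j(v_j).\qedhere
\]
\end{proof}

In the other direction, a Hebbian rule associates a network and an equilibrium with each pattern. Fix $u>0$ and set
\begin{equation}\label{eq:family}
\begin{gathered}
A(y)_{ij}:=u\bigl[P_{ij}(y_iy_j)_+-N_{ij}(y_iy_j)_-\bigr],\qquad p(y):=(A(y),0),\\
z_i(y):=\sgn(y_i)\,\xi_i\bigl(\tfrac udB(y)\bigr).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:family}
On $[-1,1]^n$, the map $p$ is continuous and even, with values in $\Lambda(u)$, and the map $z$ is continuous and odd. Both $z(y)$ and $-z(y)$ are asymptotically stable equilibria for $p(y)$. Moreover, $|z(y)|=\xi(\frac udB(y))$, so $z(y)\ne0$ if and only if $u\rho(B(y))>d$.
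\end{lemma}
\begin{proof}
The claims about $p$ follow from its formula. The map $y\mapsto\xi(\frac udB(y))$ is even, and is continuous by Lemma~\ref{lem:xi}(iii). Its $i$th entry vanishes when $y_i=0$, because row $i$ of $B(y)$ then vanishes. Thus $z$ is continuous and odd, and $|z|=\xi$.

Let $\Sigma$ be diagonal with entries $\pm1$ and $\Sigma_{ii}=\sgn y_i$ wherever $y_i\ne0$. Then $A(y)=u\Sigma B(y)\Sigma$ and $z(y)=\Sigma\xi$. As $S$ is odd, the substitution $x\mapsto\Sigma x$ and a rescaling of time turn \eqref{eq:model} into $\dot x=-x+\frac udB(y)S(x)$. The remaining claims follow from Lemma~\ref{lem:xi}(ii),(v) and the symmetry $x\mapsto-x$.
\end{proof}

For a nonzero subspace $L\subseteq\R^n$, define
\[
r(L):=\min_{t\in L\setminus\{0\}}\rho\bigl(B(\sgn t)\bigr).
\]

\begin{theorem}\label{thm:obstruction}
Let $\dim L=q+1$, and let $\pi:\Eq(\Lambda(u))\to\R^q$ be continuous.
\begin{enumerate}\itemsep0pt
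\item[(i)] For every $R>0$ there is a unit vector $t\in L$ such that $y=\sat(Rt)$ satisfies
\[
\pi\bigl(z(y),p(y)\bigr)=\pi\bigl(-z(y),p(y)\bigr).
\]
\item[(ii)] If $u\,r(L)>d$, then $\pi$ takes the same value at two distinct asymptotically stable equilibria of one unbiased network in $\Lambda(u)$. Its weights are symmetric if $P$ and $N$ are.
\end{enumerate}
Consequently, $\theta_q\ge\max_{\dim L=q+1}r(L)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:BU} to $t\mapsto\pi(z(y),p(y))$, where $y=\sat(Rt)$. Since $z$ is odd and $p$ is even, this gives (i).

For (ii), the functions $t\mapsto\rho(B(\sat(Rt)))$ are continuous and nondecreasing in $R$. For each fixed $t$ they equal $\rho(B(\sgn t))$ once $R$ is large. Hence the open sets
\[
\{t\in L:\|t\|_2=1,\ u\rho(B(\sat(Rt)))>d\}
\]
increase with $R$ and cover the unit sphere. By compactness, one of them is the whole sphere. For that $R$, the equilibria $\pm z(y)$ in (i) are distinct by Lemma~\ref{lem:family}.
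\end{proof}

\section{The Exact Domain for Weights of Either Sign}\label{sec:free}

With free signs, Theorem~\ref{thm:obstruction} is matched by the simplest reduction: retain the states $\alpha=x_F$ of some nodes and solve the equations of the others.

\begin{theorem}\label{thm:free}
Let $W\ge0$ be arbitrary, let the signs be free, and let $0\le q<n$. A $q$-dimensional reduction exists on $\Lambda(u)$ if and only if $u\rho_q\le d$. Thus $u_q=d/\rho_q$. More precisely, let $F$ attain the minimum defining $\rho_q$.
\begin{enumerate}\itemsep0pt
\item[(i)] If $u\rho_q\le d$, then $\pi=x_F$ is a reduction. If $u\rho_q<d$, the Lyapunov--Schmidt reduction retaining $x_F$ is globally valid.
\item[(ii)] If $u\rho_q>d$, every continuous $\pi:\Eq(\Lambda(u))\to\R^q$ takes the same value at two distinct asymptotically stable equilibria of one unbiased network.
\item[(iii)] For every $u>0$ and every monotone norm,
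\begin{equation}\label{eq:error}
\inf_{\pi,\chi}\ \sup_{(x,p)\in\Eq(\Lambda(u))}\bigl\|x-\chi(\pi(x,p),p)\bigr\|
=\min_{|H|=q}\bigl\|\xi\bigl(\tfrac udW[H^c]\bigr)\bigr\|,
\end{equation}
where $\pi$ ranges over continuous maps to $\R^q$ and $\chi$ over arbitrary maps to $\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $B(y)_{ij}=|y_i|w_{ij}|y_j|$, so $B(\sgn t)=W[\supp t]$. By Lemmas~\ref{lem:difference} and~\ref{lem:xi}(i), two equilibria for the same parameter that agree on a set $H$ satisfy
\begin{equation}\label{eq:box}
|x-x'|\le2\,\xi\bigl(\tfrac udW[H^c]\bigr).
\end{equation}

(i) For $H=F$ and $u\rho_q\le d$, the right side of \eqref{eq:box} vanishes. Suppose now that $u\rho_q<d$, and put $U=F^c$. Choose $\nu>0$ and $\kappa<1$ with $\frac udW[U]\nu\le\kappa\nu$. Equation \eqref{eq:aux} reads
\[
x_U=d^{-1}\bigl(AS(x)+b\bigr)_U.
\]
The derivative of the right side in $x_U$ is bounded entrywise in absolute value by $\frac udW[U]$. That side is therefore a contraction in the norm $\max_{i\in U}|x_i|/\nu_i$. This gives a unique solution, with invertible Jacobian, for every $x_F$ and $p$.

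(ii) Consider the $(q+1)$-dimensional space
\begin{equation}\label{eq:Lq}
L_q:=\{(g(1),\dots,g(n)):g\text{ a real polynomial of degree at most }q\}.
\end{equation}
A nonzero vector in $L_q$ has at most $q$ zero entries. Hence $r(L_q)\ge\rho_q$, and Theorem~\ref{thm:obstruction}(ii) applies.

(iii) Take $\pi=x_H$, and let $\chi$ return the centre of the smallest coordinate box containing the equilibria with the given $x_H$ and $p$. By \eqref{eq:box}, the error is entrywise at most $\xi(\frac udW[H^c])$. This proves one inequality.

For the other, note that the $(q+1)$th smallest of the numbers $|t_i|$ is continuous and positive on the unit sphere of $L_q$. For large $R$, every pattern $\sat(Rt)$ therefore has at least $n-q$ entries equal to $\pm1$. Let $y$ be the pattern given by Theorem~\ref{thm:obstruction}(i), and let $H$ be a set of size $q$ outside which $|y_i|=1$. Then $B(y)\ge W[H^c]$, so $|z(y)|\ge\xi(\frac udW[H^c])$. The map $\chi$ returns the same point for $z(y)$ and $-z(y)$. That point is at distance at least $\|z(y)\|$ from one of them.
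\end{proof}

\begin{remark}[Other nonlinearities]
The contraction argument applies to every smooth system $\dot x=-dx+f(x,p)$ with $|\partial f_i/\partial x_j|\le uw_{ij}$. Theorem~\ref{thm:free} therefore identifies $d/\rho_q$ as the limiting gain for this whole class, with Hopfield networks as a worst case.
\end{remark}

\subsection{Feedback Vertex Sets and Sensors}

The following corollaries show that the node count of \cite{fmks} cannot be lowered by any continuous observables, and give its counterpart at finite gain.

\begin{corollary}\label{cor:fvs}
Fix a directed graph, and let $\Lambda$ consist of all real weights on its arcs and all biases. The least dimension of a reduction on $\Lambda$ is the feedback vertex number $\tau$. It is attained by a globally valid Lyapunov--Schmidt reduction. The least dimension is still $\tau$ if the weights are restricted to $|a_{ij}|\le u$ for any fixed $u>d$.
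\end{corollary}
\begin{proof}
Let $W$ be the binary adjacency matrix. Retaining a minimum feedback vertex set works at all gains by Theorem~\ref{thm:free}(i); if $\tau=n$ there is nothing to eliminate. If $q<\tau$, deleting any $q$ nodes leaves a cycle. Then $\rho_q\ge1$, and Theorem~\ref{thm:free}(ii) applies when $u>d$.
\end{proof}

Call an output $h(x,p)$ \emph{detecting} if any two trajectories with the same parameter and identical outputs for $t\ge0$ satisfy $x(t)-x'(t)\to0$.

\begin{corollary}
With free signs and $0\le q<n$, a continuous detecting output $h:\R^n\times\Lambda(u)\to\R^q$ exists if and only if $u\rho_q\le d$.
\end{corollary}
\begin{proof}
A detecting output distinguishes equilibria, which gives necessity. Conversely, take $h=x_F$ for an optimal $F$. Rescale time by $d$. By variation of constants and \eqref{eq:modulus}, $v=|x-x'|/2$ satisfies the hypothesis of Lemma~\ref{lem:xi}(iv) with $B=\frac udW[F^c]$. Here $\xi(B)=0$, so $v\to0$.
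\end{proof}

\subsection{Networks with Fixed Weights}

The obstruction also occurs in networks where only the biases vary. Given a directed graph $\mathcal G$, replace each arc $j\to i$ by two relay nodes, and consider
\begin{equation}\label{eq:relay}
\begin{aligned}
\dot x_i&=-x_i+2\sum_{j\to i}\bigl(\tanh h^+_{ij}-\tanh h^-_{ij}\bigr)+b_i,\\
\dot h^\pm_{ij}&=-h^\pm_{ij}+2\tanh x_j+b^\pm_{ij}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:relay}
With the biases as the only parameters, ranging over all real values, the least dimension of a reduction of \eqref{eq:relay} is the feedback vertex number of $\mathcal G$.
\end{proposition}

The relay biases act as effective weights. The proof is in Appendix~\ref{app:relay}.

\section{Weights of Prescribed Sign}\label{sec:signs}

When the signs are known, collective variables can do better than individual nodes. We first examine excitatory weights, and then bound the advantage for every sign pattern on an undirected graph.

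\subsection{Excitatory Networks}

\begin{lemma}\label{lem:galerkin}
Let the weights be excitatory. Suppose that
\begin{equation}\label{eq:form}
\tfrac12\bigl(|v|^\top W|v|+v^\top Wv\bigr)\le\theta\|v\|_2^2\qquad\text{for all }v\in\operatorname{range}\bar V.
\end{equation}
Then the Lyapunov--Schmidt reduction associated with $[V\ \bar V]$ is globally valid on $\Lambda(u)$ whenever $u\theta<d$.
\end{lemma}
\begin{proof}
The entries of $A\,DS(x)$ lie in $[0,uw_{ij}]$. The left side of \eqref{eq:form} equals $\sum_{i,j}w_{ij}(v_iv_j)_+$. Hence
\[
v^\top D_x\Phi\,v\le-(d-u\theta)\|v\|_2^2
\]
on the range of $\bar V$, at every $x$. The Jacobian of \eqref{eq:aux} is therefore invertible, and integration along a segment shows that there is at most one solution. A solution exists by Brouwer's theorem, since \eqref{eq:aux} is the fixed point equation of the bounded map $\beta\mapsto d^{-1}\bar V^\top(AS(V\alpha+\bar V\beta)+b)$.
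\end{proof}

\begin{theorem}\label{thm:exc}
Let the weights be excitatory and let $n\ge2$.
\begin{enumerate}\itemsep0pt
\item[(i)] For every $W\ge0$, symmetric or not,
\begin{equation}\label{eq:twosets}
\theta_1=\max_{U,T}\ \min\bigl\{\rho(W[U]),\rho(W[T])\bigr\},
\end{equation}
where $U,T$ range over disjoint nonempty node sets. The sum $\one^\top x$ is a reduction whenever $u\theta_1\le d$.
\item[(ii)] If $W$ is symmetric and $1\le q<n$, then
\begin{equation}\label{eq:spectral}
\lambda_{q+1}\le\theta_q\le\tfrac12(\lambda_1+\lambda_{q+1}).
\end{equation}
The Lyapunov--Schmidt reduction onto $q$ leading eigenvectors of $W$ is globally valid whenever $u(\lambda_1+\lambda_{q+1})<2d$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $t$ is positive exactly on $U$ and negative exactly on $T$, then $B(\sgn t)=W[U]+W[T]$.

(i) Let $L$ be spanned by the indicator vectors of two disjoint nonempty sets. Each nonzero $t\in L$ is constant and nonzero on at least one of them. Theorem~\ref{thm:obstruction} thus bounds $\theta_1$ below by the right side of \eqref{eq:twosets}.

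Conversely, suppose that two distinct equilibria for the same parameter have equal sums. Their difference is positive on a nonempty set $U$ and negative on a nonempty set $T$. The subsolution in Lemma~\ref{lem:difference} splits into nonzero subsolutions for $\frac udW[U]$ and $\frac udW[T]$. By Lemma~\ref{lem:xi}(ii),
\begin{equation}\label{eq:both}
u\rho(W[U])>d\quad\text{and}\quad u\rho(W[T])>d.
\end{equation}
This proves the reverse inequality and the claim about the sum.

(ii) Let $L$ be spanned by $q+1$ leading eigenvectors. For $t\in L$,
\[
|t|^\top B(\sgn t)|t|=\sum_{i,j}w_{ij}(t_it_j)_+\ge t^\top Wt\ge\lambda_{q+1}\|t\|_2^2.
\]
Since $B(\sgn t)$ is symmetric, $r(L)\ge\lambda_{q+1}$. For the upper bound, let $V$ contain $q$ leading eigenvectors. Then \eqref{eq:form} holds with $\theta=(\lambda_1+\lambda_{q+1})/2$.
\end{proof}

For symmetric $W\ne0$, put $u_\star=d/\lambda_1$, the gain at which multiple equilibria first become possible. Inequality \eqref{eq:spectral} says that
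\[
\frac12\Bigl(1-\frac{\lambda_{q+1}}{\lambda_1}\Bigr)\le1-\frac{u_\star}{u_q}\le1-\frac{\lambda_{q+1}}{\lambda_1}.
\]
In this measure of distance past the bifurcation, no continuous reduction reaches more than twice as far as the spectral one, whatever $n$ and $q$ may be.

\begin{remark}[Sharpness]
The right side of \eqref{eq:twosets} is an analogue of the Dirichlet connectivity studied in \cite{miclo}. It shows that neither constant above can be improved. If a connected $k$-regular graph has a $\pm1$ eigenvector for $\lambda_2$, as a hypercube does, its two sign classes induce regular graphs of degree $(k+\lambda_2)/2$. The scalar reduction of \cite{g26} is then exactly optimal. On a cycle of even length $n$, two paths of $n/2$ nodes give $\theta_1=2\cos(2\pi/(n+2))$, so $(\lambda_1-\theta_1)/(\lambda_1-\lambda_2)\to1$.
\end{remark}

\subsection{Arbitrary Sign Patterns on Undirected Graphs}

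For $0<\eta\le1$, let $\omega(\eta):=3\sqrt{\eta\ln(e/\eta)}$. This function is increasing and tends to zero as $\eta\to0$.

\begin{theorem}\label{thm:signs}
Let $P$ and $N$ be symmetric with zero diagonal. For integers $1\le q\le K<n$,
\begin{equation}\label{eq:signs}
\bigl(\tfrac12-\omega(q/K)\bigr)\rho_K\le\theta_q\le\rho_q.
\end{equation}
If $W$ is the binary adjacency matrix of a $k$-regular graph with $k\ge1$, then also
\begin{equation}\label{eq:signsregular}
\theta_q\ge\bigl(\tfrac12-\omega(q/n)\bigr)k.
\end{equation}
\end{theorem}

Thus, for each $\varepsilon>0$, retaining at most $C_\varepsilon q$ suitable nodes gives a globally valid reduction for all $u<u_q/(2+\varepsilon)$. The constant $C_\varepsilon$ is independent of the graph and its signs.

\begin{proof}
The upper bound follows from Theorem~\ref{thm:free}, since $\Lambda(u)$ lies in the free-sign domain for $W$. For the lower bound, put $\eta=q/K$. We may assume $\rho_K>0$ and $\eta<1/8$, as the claim is otherwise trivial.

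\emph{Step 1: an edge distribution with no heavy node.} For each $F$ of size $K$, let $v^F\ge0$ be a unit eigenvector of $W[F^c]$ for its spectral radius $\rho^F\ge\rho_K$. It vanishes on $F$. Given a probability vector $\nu$, choose $F$ to index its $K$ largest entries. The other entries are at most $1/K$, so $\sum_i\nu_i(v_i^F)^2\le1/K$. The minimax theorem for finite games now gives a random $F$ with $\mathbb E(v_i^F)^2\le1/K$ for every $i$. Define
\[
\mu_{ij}:=\mathbb E\bigl[v_i^Fw_{ij}v_j^F/\rho^F\bigr].
\]
This is a symmetric probability distribution on ordered pairs, with zero diagonal and marginals $\mu_i:=\sum_j\mu_{ij}=\mathbb E(v_i^F)^2\le1/K$.

Set $s_{ij}=1$ if $P_{ij}\ge N_{ij}$, and $s_{ij}=-1$ otherwise. For $\sigma\in\{0,\pm1\}^n$, let $f(\sigma)$ be the $\mu$-mass of the pairs with $\sigma_i\sigma_j=s_{ij}$. On these pairs $B(\sigma)_{ij}=w_{ij}$. Therefore
\begin{equation}\label{eq:f}
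f(\sigma)\le\mathbb E\bigl[(v^F)^\top B(\sigma)v^F/\rho^F\bigr]\le\rho(B(\sigma))/\rho_K.
\end{equation}

\emph{Step 2: choice of reference signs.} Go through the nodes in order, closing a block as soon as its marginal mass reaches $1/K$. Any remaining nodes form a last block. This gives nonempty blocks $I_1,\dots,I_m$, each of mass at most $2/K$, with $q<K/2\le m\le K+1$. Let $\ell(i)$ be the index of the block containing $i$.

Choose independent uniform signs $\epsilon_1,\dots,\epsilon_n$. For a fixed $c\in\{\pm1\}^m$, put $\sigma^c_i=\epsilon_ic_{\ell(i)}$. The variable $f(\sigma^c)$ has mean $1/2$, and changing $\epsilon_i$ changes it by at most $2\mu_i$. Since $\sum_i(2\mu_i)^2\le4/K$, the bounded differences inequality \cite{mcdiarmid} gives
\[
\mathbb P\bigl(f(\sigma^c)\le\tfrac12-\delta\bigr)\le\exp\Bigl(-\frac{2\delta^2}{\sum_i(2\mu_i)^2}\Bigr)\le e^{-K\delta^2/2}.
\]
Take $\delta=\sqrt{2\eta\ln(e/\eta)}$, so that the last expression is $(\eta/e)^q$. Up to overall sign, which does not affect $f$, the number of sequences $c$ with at most $q$ sign changes is at most
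\[
\sum_{j=0}^q\binom Kj\le\eta^{-q}(1+\eta)^K<(e/\eta)^q.
\]
We can therefore fix $\epsilon$ so that $f(\sigma^c)>1/2-\delta$ for all these sequences.

\emph{Step 3: the subspace.} Let $L$ consist of the vectors $t_i=\epsilon_ig(\ell(i))$, where $g$ is a polynomial of degree at most $q$. As $m>q$, we have $\dim L=q+1$. Let $g\ne0$. Adding a small positive constant to $g$ gives a sign sequence $c\in\{\pm1\}^m$ with at most $q$ changes, which agrees with the sign of $g$ wherever $g(\ell)\neq0$. Thus $\sgn t$ differs from $\sigma^c$ on at most $q$ blocks. The pairs meeting these blocks have mass at most $4\eta\le\sqrt{2\eta}\le\delta$. Hence
\[
f(\sgn t)\ge\tfrac12-2\delta\ge\tfrac12-\omega(\eta).
\]
By \eqref{eq:f}, $r(L)\ge(\frac12-\omega(\eta))\rho_K$, and Theorem~\ref{thm:obstruction} yields \eqref{eq:signs}.

For a regular graph, use $\mu=W/(kn)$ in Step~1. Its marginals are $1/n$, and $f(\sigma)\le\one^\top B(\sigma)\one/(kn)\le\rho(B(\sigma))/k$. Steps~2 and~3 with $K=n$ give \eqref{eq:signsregular}.
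\end{proof}

\subsection{Evaluation for Regular Graphs}

Let $W$ be the adjacency matrix of a connected, undirected, simple $k$-regular graph on $n\ge3$ nodes, and let the weights be excitatory. Each edge weight then ranges over $[0,u]$. For $S=\tanh$, the pitchfork studied in \cite{g25,g26} occurs at $A=u_\star W$ and $b=0$, where $u_\star=d/k$. Write $\lambda:=\max_{i\ge2}|\lambda_i|$, and let $q_{\min}(u)$ be the least dimension of a reduction on $\Lambda(u)$.

\begin{theorem}\label{thm:regular}
In this setting the following statements hold.
\begin{enumerate}\itemsep0pt
\item[(i)] The scalar Lyapunov--Schmidt reduction with $V=\one/\sqrt n$ is globally valid for $u<2u_\star/(1+\lambda_2/k)$.
\item[(ii)] For every $\varepsilon>0$ there is $c_\varepsilon>0$, independent of the graph, such that $q_{\min}(u)\ge c_\varepsilon n$ for $u\ge(2+\varepsilon)u_\star$.
\item[(iii)] For $1\le q<n$,
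\[
\frac{k(n-q)}{2n}-\lambda\le\theta_q\le\frac{k(n-q+1)}{2n}+\lambda,
\]
and the upper bound is realised by a Lyapunov--Schmidt reduction. Along any sequence of graphs with $\lambda/k\to0$, and for fixed $u/u_\star$,
\[
q_{\min}(u)=\begin{cases}1\ \text{eventually},&1<u/u_\star<2,\\[2pt]\bigl(1-2u_\star/u+o(1)\bigr)\,n,&u/u_\star>2.\end{cases}
\]
\item[(iv)] On the complete graph, $\theta_q=\lceil(n-q)/2\rceil-1$ for $1\le q<n$. If $s$ is the least integer with $u(s-1)>d$, and $2s\le n$, then
\[
q_{\min}(u)=n-2s+2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:exc}(ii) with $q=1$. For $u>u_\star$, the network $(uW,0)$ has the distinct equilibria $\pm\xi(\frac udW)$, so $q_{\min}\ge1$. If a reduction of dimension $1\le q<n$ exists, then $\theta_q\le d/u$. By \eqref{eq:signsregular}, $\omega(q/n)\ge\frac12-u_\star/u$, which proves (ii).

For (iii), write $W=\frac kn\one\one^\top+E$ with $\|E\|_2=\lambda$. A nonzero vector of the space $L_q$ in \eqref{eq:Lq} has one strict sign on a set $U$ of at least $\lceil(n-q)/2\rceil$ nodes. Testing with the indicator of $U$ gives $\rho(W[U])\ge k|U|/n-\lambda$. The lower bound follows from Theorem~\ref{thm:obstruction}.

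For the upper bound, retain any $q-1$ nodes and the mean of the others. The range of $\bar V$ then consists of zero-sum vectors supported on $n-q+1$ nodes. Such vectors satisfy
\[
v^\top Wv\le\lambda\|v\|_2^2,\qquad |v|^\top W|v|\le\Bigl(\frac{k(n-q+1)}n+\lambda\Bigr)\|v\|_2^2,
\]
so Lemma~\ref{lem:galerkin} applies. If $\lambda/k\to0$, then $n\to\infty$, because $\lambda\ge1$. Hence $\theta_q/k=\frac12(1-q/n)+o(1)$ uniformly in $q$. Comparing with $u_\star/u$ gives the formula for $q_{\min}$.

For (iv), $\rho(W[U])=|U|-1$ for nonempty $U$, so $L_q$ gives the lower bound on $\theta_q$. Retain again $q-1$ nodes and the mean of the others. If two distinct equilibria are confused, then \eqref{eq:both} holds for two disjoint subsets of the remaining $n-q+1$ nodes. The smaller has at most $\lceil(n-q)/2\rceil$ nodes. A reduction therefore exists if and only if $u(\lceil(n-q)/2\rceil-1)\le d$. This is equivalent to $\lceil(n-q)/2\rceil\le s-1$, that is, to $q\ge n-2s+2$.
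\end{proof}

The number $n-2s+2$ is the chromatic number of the Kneser graph of $s$-element subsets \cite{lovasz}. Here these subsets are the smallest groups of nodes that can be bistable on their own. Since $\rho_K=n-K-1$ on the complete graph, part (iv) also shows that the constant $1/2$ in \eqref{eq:signs} is best possible.

\section{Comparison with Local Bounds}\label{sec:comparison}

\subsection{The Radius of Validity at the Pitchfork}

For regular graphs, the bounds of \cite{g25,g26} take the common gain as the only parameter, so that $A=uW$ and $b=0$. When $\lambda\le k-\lambda_2$, the first-order bound in the spectral norm certifies every radius below $u_\star(k-\lambda_2)/\lambda$, and the second-order region is contained in the first-order one. If $\lambda/k$ is small, this reaches far beyond $2u_\star$. There is no conflict with Theorem~\ref{thm:regular}. That theorem shows that such a long interval of validity does not survive independent variation of the weights, for any reduction of dimension $o(n)$.

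To state this as a radius, let $r_q$ be the supremum of those $r$ for which a $q$-dimensional reduction exists for all biases and all edge weights with $|a_{ij}-u_\star|\le r$. This ball is contained in the excitatory domain $\Lambda(u_\star+r)$ when $r\le u_\star$, and contains it when $r\ge u_\star$. For $q\ge1$ and $\omega(q/n)<1/2$, Theorem~\ref{thm:regular}(i) and \eqref{eq:signsregular} give
\[
\min\Bigl\{1,\frac{k-\lambda_2}{k+\lambda_2}\Bigr\}\le\frac{r_q}{u_\star}\le\frac{1+2\omega(q/n)}{1-2\omega(q/n)}.
\]
If $\lambda_2/k\to0$ and $1\le q=o(n)$, then $r_q/u_\star\to1$. The scalar reduction of \cite{g26} thus has asymptotically the largest radius among all continuous reductions of sublinear dimension.

\subsection{Local and Global Dimension}

Locally, the number of reduced variables is the dimension of the kernel of the Jacobian. That number can be far smaller than the dimension needed on a whole parameter domain.

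\begin{proposition}
Consider free signs on the complete graph with $n\ge10$ nodes, at gain $u=\frac43d/(n-1)$. For every state and every parameter in $\Lambda(u)$, the kernel of $D_x\Phi$ has dimension at most one. Nevertheless, every reduction on $\Lambda(u)$ has dimension at least $(n-1)/4$.
\end{proposition}
\begin{proof}
On the kernel, $A\,DS(x)$ acts as multiplication by $d$. If the kernel has dimension $c$, the Frobenius norm therefore satisfies
\[
c\,d^2\le\|A\,DS(x)\|_F^2\le u^2n(n-1)=\frac{16n}{9(n-1)}\,d^2<2d^2.
\]
On the other hand, $\rho_q=n-q-1$ for $q<n$. The condition $u\rho_q\le d$ of Theorem~\ref{thm:free} is then $q\ge(n-1)/4$.
\end{proof}

Every bifurcation in this family admits a local scalar reduction. These local reductions cannot be joined into a single one of small dimension.

\subsection{Scope of the Results}

Our impossibility results concern one continuous reduction over an entire parameter domain. They do not prevent the use of different reductions on different parts of it. Except in Proposition~\ref{prop:relay}, they also require that the weights can be weakened to zero. For a general fixed weight matrix we do not determine the optimal dimension. For prescribed signs, we obtain exact formulas only for excitatory weights, namely when $q=1$ or the graph is complete. The bounds of \cite{g24,g25,g26} remain complementary, since they apply near a bifurcation of a general smooth vector field.

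\appendix

\section{Properties of the Maximal Equilibrium}\label{app:xi}

We prove Lemma~\ref{lem:xi}. Strict concavity gives, for $s>0$ and $0<c<1$,
\begin{equation}\label{eq:concave}
sS_i'(s)<S_i(s)<s,\qquad S_i(cs)>cS_i(s).
\end{equation}

(i) The subsolutions include zero and form a bounded set. Let $\xi$ be their entrywise supremum. Each subsolution satisfies $v\le BS(v)\le BS(\xi)$, so $\xi\le BS(\xi)$. It follows that $BS(\xi)$ is itself a subsolution, whence $\xi=BS(\xi)$. Increasing $B$ preserves subsolutions, which gives monotonicity.

(ii) If $\xi\ne0$, then $S(\xi)\le\kappa\xi$ for some $0<\kappa<1$ by \eqref{eq:concave}. Thus $B\xi\ge\xi/\kappa$ and $\rho(B)>1$. Conversely, let $Bv=\rho(B)v$ with $v\ge0$, $v\ne0$ and $\rho(B)>1$. For small $c>0$ we have $S(cv)\ge cv/\rho(B)$, so $cv$ is a nonzero subsolution.

(iii) Let $B_m\to B$ through nonnegative matrices. The vectors $\xi(B_m)$ are bounded, and each limit point is a subsolution for $B$. Hence $\limsup\xi(B_m)\le\xi(B)$. Now write $\xi=\xi(B)$ and fix $0<c<1$. By \eqref{eq:concave}, $[BS(c\xi)]_i>c\xi_i$ whenever $\xi_i>0$. These strict inequalities persist for $B_m$ with $m$ large. Where $\xi_i=0$, the subsolution inequality is automatic. Thus $\xi(B_m)\ge c\xi$ eventually, and we let $c\to1$.

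(iv) Since $S$ is bounded, so is $v$. Let $\bar v$ be its entrywise upper limit. For each $\varepsilon>0$ we have $v(s)\le\bar v+\varepsilon\one$ for large $s$. The integral inequality then gives $\bar v\le BS(\bar v+\varepsilon\one)$. Letting $\varepsilon\to0$ shows that $\bar v$ is a subsolution.

(v) Let $U=\supp\xi$ and $T=U^c$. For $i\in T$, the identity $0=[BS(\xi)]_i$ forces $B_{ij}=0$ for all $j\in U$. The variables $x_T$ therefore evolve autonomously.

We have $\xi(B[T])=0$, because this vector is supported on $T$ and is at most $\xi$. By (iv) applied to $|x_T|$, every solution of the $T$-subsystem tends to zero. This subsystem is odd and cooperative. By the comparison principle, solutions starting in $[-1,1]^T$ stay between $\pm\bar x(t)$, where $\bar x$ is the solution starting at $\one$. Their convergence is thus uniform. Together with continuous dependence on initial data over finite times, this proves that zero is asymptotically stable for the $T$-subsystem.

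With $x_T=0$, the Jacobian of the $U$-subsystem at $\xi_U$ is $-I+M$, where $M_{ij}=B_{ij}S_j'(\xi_j)$ for $i,j\in U$. By \eqref{eq:concave}, $M\xi_U<\xi_U$. Hence $\rho(M)<1$ and $\xi_U$ is exponentially stable. Finally, an equilibrium of a smooth triangular system is asymptotically stable if it is so for each diagonal subsystem \cite{vidyasagar}. This proves (v). \qed

\section{Realising Variable Weights through Biases}\label{app:relay}

We prove Proposition~\ref{prop:relay}. Let $W$ be the binary adjacency matrix of $\mathcal G$, with feedback vertex number $\tau$. A feedback vertex set of $\mathcal G$ meets every cycle of the network \eqref{eq:relay}. By Theorem~\ref{thm:free}(i), $\tau$ variables suffice.

Suppose that $q<\tau$, so that $\rho_q\ge1$. Take the family \eqref{eq:family} on $\mathcal G$ with free signs, $S=\tanh$, $d=1$ and $u=3/2$. Put $s_j(y)=\tanh z_j(y)$. For $c\ge0$ and $|s|\le1$, define
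\[
\gamma(c,s):=\frac{\tanh(c+2s)-\tanh(c-2s)}{s}=\frac{2\sinh4s}{s\,(\cosh2c+\cosh4s)},
\]
extended continuously to $s=0$. This function is even in $s$ and decreases strictly to zero as $c\to\infty$. Also $\gamma(0,s)=2\tanh(2s)/s\ge2\tanh2>7/4$. Since $|A(y)_{ij}|\le3/2$, the equations
\[
\gamma\bigl(b^\pm_{ij}(y),s_j(y)\bigr)=1\pm\tfrac12A(y)_{ij}
\]
have unique solutions $b^\pm_{ij}(y)>0$. They are even in $y$, and are continuous by the strict monotonicity of $\gamma$ in $c$. Set
\[
h^\pm_{ij}(y):=b^\pm_{ij}(y)+2s_j(y),\qquad Q_i(y):=2\sum_{j\to i}\bigl(\tanh h^+_{ij}(y)-\tanh h^-_{ij}(y)\bigr).
\]
The odd part of $Q_i$ is
\[
\tfrac12\bigl(Q_i(y)-Q_i(-y)\bigr)=\sum_{j\to i}\bigl(\gamma(b^+_{ij},s_j)-\gamma(b^-_{ij},s_j)\bigr)s_j=\sum_{j\to i}A(y)_{ij}s_j=z_i(y).
\]
Cancel the even part by choosing $b_i(y):=-\frac12(Q_i(y)+Q_i(-y))$. Then $X(y):=(z(y),h(y))$ is an equilibrium of \eqref{eq:relay} for the bias vector $b(y)$. Both depend continuously on $y$, and $b(-y)=b(y)$.

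As in the proof of Theorem~\ref{thm:obstruction}(ii), choose $R$ so that $z(\sat(Rt))\ne0$ on the unit sphere of $L_q$. By Theorem~\ref{thm:BU}, any continuous map to $\R^q$ takes the same value at $(X(y),b(y))$ and $(X(-y),b(y))$ for some $y=\sat(Rt)$. These equilibria are distinct, so no $q$-dimensional reduction exists. \qed

\end{document}
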